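# Technical, Allocative and Overall Efficiency: How Many Dimensions Can Prices Remove?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prices collapse $p$ inputs into a single cost, and so appear to ease the curse of dimensionality in efficiency analysis. This paper determines how far they can. The setting is a convex technology with $p\ge2$ inputs, $q$ outputs and a frontier of smoothness $s\ge2$. Data are noise-free, the design density is Lipschitz, some firms are near the frontier, and errors are measured uniformly over an interior region. Minimax rates for technical and cost efficiency, and for allocative efficiency when $p\ge3$, are obtained in terms of known bounds on firms' allocative errors. The rates are exact up to constants, apart from a factor $\sqrt{\log n}$ when $p=3$. If allocative errors are unrestricted, prices remove no dimension. If a positive, smoothly varying fraction of unidentified firms is allocatively efficient and the errors of the others are diffuse, prices remove exactly $\min(s,p-1)$ dimensions from the estimation of technical and cost efficiency. When allocative inefficiency has a sufficiently small known bound, iterating the usual cost efficiency estimator already improves on the rate of data envelopment analysis. For profit efficiency, with a curved frontier and some allocatively efficient firms, a chained estimator converges at rate $n^{2/(p+q)}$ to a Weibull limit and yields confidence intervals without resampling.

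**Keywords:** data envelopment analysis, allocative efficiency, minimax rate, index numbers, first-passage percolation.

## 1 Introduction

Data envelopment analysis (DEA) estimates the technical efficiency of Farrell (1957) from quantities alone. With $n$ firms, $p$ inputs and $q$ outputs it converges at rate $n^{2/(p+q+1)}$ (Kneip et al., 1998), and limit theory is available for individual scores and their means (Kneip et al., 2008, 2015). The slow rate belongs to the problem. For a frontier with $s$ derivatives, the best exponent obtainable from quantities is $s/(s+p+q-1)$ (Korostelev and Tsybakov, 1993; Korostelev et al., 1995).

Simar and Wilson (2019) ask what changes when prices are observed. They note that cost efficiency is a distance function with one input, namely cost. They conclude that DEA estimates it at rate $n^{2/(q+2)}$ for every $p$, and that profit efficiency is estimated at rate $n$. The argument needs cost to have a positive density at its minimum, which fails for a curved frontier and a bounded density (Lemma 3.1). Their question therefore remains open. Can any estimator use prices to reduce the dimension, and by how much?

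The answer turns on how firms behave. If a firm chooses the right input mix, its cost shares reveal the slope of the frontier, however far from the frontier it operates. Theorem 3.1 gives the minimax rates in terms of the size and the systematic part of firms' errors in choosing their mix. With unrestricted errors, prices do not improve the rate. Theorem 3.2 supposes instead that a positive, smoothly varying fraction of firms makes no such error. These firms are not identified, and the errors of the others must be diffuse but may be large and biased. For technical and cost efficiency, the optimal exponent then changes

$$\text{from}\quad\frac{s}{s+p+q-1}\quad\text{to}\quad\frac{s}{\max(p+q-1,\;q+s)}.$$

Prices thus remove $\min(s,p-1)$ dimensions, and the reduction to one input is possible exactly when $p\le s+1$. Both theorems concern an interior region on which the design density is Lipschitz and some firms are nearly technically efficient.

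Two simpler estimators are also studied. The first iterates the usual cost efficiency estimator to a fixed point, given a bound on allocative inefficiency. It is minimax optimal unless that bound is very small, and it improves on the DEA rate whenever the bound is of smaller order than the DEA error. The second chains profit comparisons from firm to firm. When the frontier is curved and some firms are allocatively efficient, its error is governed by first-passage percolation, which gives an explicit limit law.

Three literatures are close to this one. Afriat (1972), Varian (1984), Banker and Maindiratta (1988) and Chavas and Cox (1990) bound technologies using optimizing behavior, but do not give rates of convergence. Index numbers treat cost shares as slopes and are exact for particular functional forms (Caves et al., 1982). The closest statistical work is that of Hall and Yatchew (2007, 2010), who show that noisy derivative data lower the dimension of a regression. The present problem combines one-sided information on levels with information on slopes that may be exact, biased or contaminated.

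Section 2 sets out the model. Section 3.1 examines the usual estimators, and Sections 3.2–3.3 give the optimal rates and an estimator attaining them. Sections 3.4–3.5 treat the iterated and chained estimators. Section 4 compares the rates, and Section 5 concludes. Appendix A contains the proofs.

## 2 The Statistical Model

A firm uses inputs $X\in\mathbb R^p_{++}$ to produce outputs $Y\in\mathbb R^q_{++}$ and pays prices $W\in\mathbb R^p_{++}$, where $p\ge2$ and $q\ge1$. The data are $n$ independent copies of $(X,Y,W)$, with $(X,Y)$ in an unknown production set $\Psi\subset\mathbb R_+^{p+q}$. Write

$$k=p-1,\qquad m=p+q-1,\qquad N=n/\log n .$$

The maximum norm is $|\cdot|$, the Euclidean norm is $\|\cdot\|$, and a prime denotes transposition.

**Assumption 2.1.** *$\Psi$ is closed and convex, inputs and outputs are strongly disposable, and $(0,y)\notin\Psi$ for $y\ne0$.*

Technical, cost (or overall) and allocative efficiency are

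$$\theta(x,y)=\inf\{\theta:(\theta x,y)\in\Psi\},\qquad \mathcal C(x,y,w)=\frac{\min\{w'\tilde x:(\tilde x,y)\in\Psi\}}{w'x},\qquad \mathcal A=\frac{\mathcal C}{\theta}.$$

Describe an input vector by its level $t=\log x_p$ and its mix $u=(\log(x_j/x_p))_{j\le k}$, and put $z=(u,y)\in\mathbb R^m$. The corresponding random variables are $T$, $U$ and $Z$. Define

$$g(u,y)=\log\theta\big((e^{u_1},\dots,e^{u_k},1),y\big),\qquad \ell_w(u)=\log\Big(w_p+\sum_{j\le k}w_je^{u_j}\Big).$$

Then

$$\log\theta=g(z)-t,\qquad \log\mathcal A=\inf_{\tilde u}\big\{g(\tilde u,y)-g(u,y)+\ell_w(\tilde u)-\ell_w(u)\big\}.\tag{2.1}$$

A firm's technical inefficiency is $V=T-g(Z)\ge0$.

Fix a compact box $Q\subset\mathbb R^k\times\mathbb R^q_{++}$, and a compact box $K=K_u\times K_y$ of positive volume in its interior. Fix $s\ge2$ and a constant $L$ that is sufficiently large given $p,q,s$ and $Q$.

**Assumption 2.2.** *On $Q$, the derivatives of $g$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$. Those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.*

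**Assumption 2.3.** *(i) On $Q$, $Z$ has a density $f$ with $1/L\le f\le L$. (ii) $\Pr(V\le v\mid Z=z)\ge v/L$ for $z\in Q$ and $v\in[0,1]$. (iii) $f$ is $L$-Lipschitz on $Q$.*

These are local counterparts of the usual conditions that the frontier and the density are smooth and that the density is positive at the frontier. The DEA rate corresponds to $s=2$.

It remains to relate prices to quantities. The cost shares of the first $k$ inputs are $S=\nabla\ell_W(U)$. Let $D=\nabla_ug$, and define the *allocative error*

$$\xi=S+D(Z).\tag{2.2}$$

This is the difference between actual and shadow cost shares, so $|\xi|\le1$. By (2.1) and convexity, $\xi=0$ if and only if $\mathcal A=1$. Two alternative descriptions of behavior are considered.

**Assumption 2.4.** *For known numbers $0\le\eta\le\sigma\le1$, which may depend on $n$, $|\xi|\le\sigma$ and $|E(\xi\mid Z)|\le\eta$ whenever $Z\in Q$.*

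**Assumption 2.5.** *On $Q$, the function $\pi(z)=\Pr(\xi=0\mid Z=z)$ is $L$-Lipschitz and at least $1/L$. Moreover, $\Pr(\xi\ne0,\ |\xi-v|\le\epsilon\mid Z=z)\le L\epsilon$ for all $z\in Q$, $v\in\mathbb R^k$ and $\epsilon>0$.*

Assumption 2.4 separates systematic from unsystematic errors, as Schmidt and Lovell (1979) do in a parametric model. With $\eta=\sigma=1$ it imposes nothing.

Assumption 2.5 is an allocative analog of the zero-inefficiency model of Kumbhakar et al. (2013). Its second part holds, for suitable $L$, if the nonzero errors have a bounded density. It places no limit on their size or mean, and the allocatively efficient firms need not be those near the frontier. It differs from the model of Simar and Wilson (2019), in which prices and quantities have a joint density.

Call $(x,y,w)$ *interior* if $(x,y)\in\Psi$, $z\in K$ and the infimum in (2.1) is attained in $K_u$. The *error* of an estimator of $\theta$, $\mathcal C$ or $\mathcal A$ is the supremum, over interior triples, of the absolute difference between the estimated and true logarithms. For a given class of distributions, a sequence $\epsilon_n$ is

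- *attainable* if some estimator has error at most $C\epsilon_n$ with probability tending to one, uniformly over the class;
- a *lower bound* if, for every estimator, the supremum over the class of the probability that the error exceeds $c\epsilon_n$ tends to one.

The positive constants $c$ and $C$ depend only on $p,q,s,L,K$ and $Q$.

## 3 Estimation and Inference

### 3.1 A Preliminary Result

Aggregating inputs into cost does not by itself improve the rate.

**Lemma 3.1.** *Suppose that $(X,Y)$ has a bounded density. Let $x_*$ minimize the cost of $y_0$ at prices $w$. Suppose that for some $\lambda\in\mathbb R^q_+$ and $c>0$,*

$$w'(x-x_*)-\lambda'(y-y_0)\ge c\,\|(x,y)-(x_*,y_0)\|^2\tag{3.1}$$

*on the support of $(X,Y)$. Then the DEA estimate of minimum cost is within $\epsilon$ of the truth with probability $O(n\epsilon^{(p+q+1)/2})$. The same holds for the largest sample profit at prices $(w,\lambda)$, as an estimate of maximum profit.*

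Condition (3.1) describes an interior optimum on a positively curved frontier, which the assumptions of Simar and Wilson (2019) allow. In that case neither estimator converges faster than $n^{2/(p+q+1)}$.

### 3.2 Optimal Rates

Define

$$\rho_0=N^{-\frac{s}{m+s}},\qquad \rho_1=\min\Big\{\eta,\ \Big(\frac{\eta^{k}}{N}\Big)^{\frac{s}{sp+q}}\Big\},\qquad \rho_2=\begin{cases}(\sigma^2/N)^{\frac{s}{m+2s-2}},&p\ge3,\\[2pt] (\sigma/N)^{\frac{2s}{2q+3s}},&p=2,\end{cases}$$

$$\rho_3=N^{-\frac sm},\qquad \rho_4=N^{-\frac{s}{q+s}},$$

and

$$\rho_{\mathcal A}=\min\{\rho_0,\ \max(\rho_1,\rho_2,\rho_3)\},\qquad \rho=\max(\rho_{\mathcal A},\rho_4).\tag{3.2}$$

Let $\gamma_n=\sqrt{\log n}$ if $p=3$, and $\gamma_n=1$ otherwise.

**Theorem 3.1.** *Consider the class defined by Assumptions 2.1–2.4.*

*(i) For technical efficiency and for cost efficiency, $\rho$ is a lower bound and $\gamma_n\rho$ is attainable.*

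*(ii) For allocative efficiency with $p\ge3$, $\rho_{\mathcal A}$ is a lower bound and $\gamma_n\rho_{\mathcal A}$ is attainable. With $p=2$, $\rho$ is attainable.*

The term $\rho_0$ is the rate available without prices. Each of the others reflects a separate obstacle. Systematic errors can imitate a tilt of the frontier ($\rho_1$), and unsystematic errors must be averaged out ($\rho_2$). The frontier can bend in the gaps between firms ($\rho_3$). Finally, input prices reveal the shape of an isoquant but not its position ($\rho_4$).

Three consequences follow. First, prices do not improve the rate once $\eta\ge N^{-(s-1)/(m+s)}$, and in particular when behavior is unrestricted. Second, suppose that $s=2$, $p\ge4$, $\eta=0$ and $\sigma\ge N^{-1/m}$. Then $\rho=(\sigma^2/N)^{2/(p+q+1)}$, so that, up to constants, prices multiply the effective sample size by $1/\sigma^2$. Third, up to the factor $\gamma_n$, cost efficiency is as hard to estimate as technical efficiency, and allocative efficiency is never harder.

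The best case in Theorem 3.1 is that in which every firm is allocatively efficient. The next result shows that an unidentified fraction of such firms is enough.

**Theorem 3.2.** *For the class defined by Assumptions 2.1–2.3 and 2.5, the conclusions of Theorem 3.1 hold with*

$$\rho=N^{-s/\max(p+q-1,\;q+s)},\qquad \rho_{\mathcal A}=N^{-s/(p+q-1)} .$$

*The lower bounds also hold if, in place of Assumption 2.5, $\xi$ is independent of $(Z,V)$ with any known distribution on $\{|\xi|\le1/(2p^2)\}$.*

The rates apply to all interior firms at once, including those that are allocatively inefficient.

Theorem 3.2 also shows how the one-input estimator of Simar and Wilson (2019) can be repaired. Fix prices $w$ whose cost-minimizing mix lies in $K_u$ for every $y\in K_y$. For firms with $Z_j\in K$, replace the cost $w'X_j$ by

$$C_j^*=w'X_j\,\mathcal A(X_j,Y_j,w).$$

This equals the minimum cost of $Y_j$ multiplied by $e^{V_j}$, so it has the mass near the frontier that $w'X_j$ lacks. Let $\widehat C_j^*$ be obtained by inserting the estimator of $\mathcal A$ from Theorem 3.2.

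**Corollary 3.1.** *Let the assumptions of Theorem 3.2 hold, with $p\ge3$ and $2(p+q-1)<s(q+2)$. The logarithms of the one-input DEA estimators computed from $(\widehat C_j^*,Y_j)$ and from $(C_j^*,Y_j)$ differ by $o_p(n^{-2/(q+2)})$, uniformly where they are defined.*

Indeed, DEA is monotone and homogeneous in the reference costs, so the difference is $O_p(\gamma_n\rho_{\mathcal A})$. Any limit law at rate $n^{2/(q+2)}$ for the second estimator therefore passes to the first. With the three derivatives assumed by Simar and Wilson, the condition is $2p<q+8$.

### 3.3 An Index-Number Estimator

The estimator uses two lengths $b\le r\le1$. For technical and cost efficiency they are determined by

$$b^s=\rho,\qquad Nb^{q+s}r^k=1.\tag{3.3}$$

The constants in the following steps are chosen in Appendix A. If a step cannot be completed, the estimate is set arbitrarily.

*Step 1: slopes.* Take the cubes contained in $Q$ from a grid of side $h=C_0b$, and let $J=\lfloor nh^m/(8L^2)\rfloor$. Split the sample into halves. In each cube, fit a vector of polynomials of degree less than $s-1$ to the values $-S_i$ of the first $J$ firms from the first half. Under Assumption 2.4, use least squares. Under Assumption 2.5, maximize the number of residuals of norm at most $C_1b^{s-1}$, as in the consensus method of Fischler and Bolles (1981). Call the resulting piecewise polynomial $\widetilde D$.

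Let $I$ consist of the first $J$ eligible firms in each cube from the second half. Under Assumption 2.4 every firm is eligible. Under Assumption 2.5 a firm is eligible if $|S_i+\widetilde D(Z_i)|\le C_2b^{s-1}$.

*Step 2: comparison of mixes.* The aim is to estimate

$$\Delta(u_0,u_1,y)=g(u_1,y)-g(u_0,y).$$

A chained index would integrate shares along one path from $u_0$ to $u_1$. Here many paths are averaged. For $\tau\in[0,1]$ let

$$u_\tau=(1-\tau)u_0+\tau u_1,\qquad b_\tau=b+c_0|u_1-u_0|\min(\tau,1-\tau),$$

where $c_0=0$ if $k=1$ and $c_0>0$ is small otherwise. Let $\chi$ be a bounded kernel on $[-1,1]^m$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. With $\dot b_\tau=db_\tau/d\tau$, define

$$F(u,\tilde y)=b^{-q}\int_0^1b_\tau^{-k}\Big(u_1-u_0+\dot b_\tau\frac{u-u_\tau}{b_\tau}\Big)\,\chi\Big(\frac{u-u_\tau}{b_\tau},\frac{\tilde y-y}{b}\Big)\,d\tau\tag{3.4}$$

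and

$$\widehat\Delta(u_0,u_1,y)=\int F'\widetilde D-\frac{h^m}{J}\sum_{i\in I}F(Z_i)'\big\{S_i+\widetilde D(Z_i)\big\}.\tag{3.5}$$

The arguments $(u_0,u_1,y)$ are first rounded to a grid of mesh $n^{-s}$.

*Step 3: envelopment.* For $z=(u,y)\in K$, divide the box $z+[-c_1r,c_1r]^k\times[-c_1b,c_1b]^q$ into $J_0^m$ congruent sub-boxes. Convert each firm in the box to the mix $u$ by setting

$$T_i^*=T_i-\widehat\Delta(u,U_i,Y_i).$$

Consider the polynomials $P$ of degree less than $s$ that satisfy $P(Z_i)\le T_i^*$ for all these firms. Choose one that minimizes the maximum, over sub-boxes, of the smallest residual $T_i^*-P(Z_i)$ in the sub-box. Set $\widehat g(z)=P(z)$. If $\rho=\rho_0$, omit Steps 1–2 and use $T_i^*=T_i$.

Efficiency estimates follow from (2.1), with $\widehat g$ in place of $g$ and the infimum taken over $K_u$.

Step 3 is a variant of polynomial envelopment (Hall et al., 1998). Prices allow its window to have width $r$ instead of $b$ in the $k$ directions of the input mix. Formula (3.5) uses the control-variate device of randomized quadrature (Bakhvalov, 1959; Heinrich, 2006). Spreading the paths is the standard construction of a flow of small energy (Lyons, 1983). That energy diverges logarithmically in two dimensions, which is the source of $\gamma_n$.

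### 3.4 Iterated Cost Efficiency

A gain is also possible without bandwidths. Suppose that $\mathcal A(X,Y,W)\ge e^{-a}$ almost surely, for a known $a\in[0,1]$ that may depend on $n$. Starting from $\theta_i^{(0)}=1$, set

$$\theta_i^{(l+1)}=\min\Big\{1,\ \frac{e^a}{W_i'X_i}\min_{\upsilon}\sum_j\upsilon_j\theta_j^{(l)}W_i'X_j\Big\},\tag{3.6}$$

where $\upsilon\ge0$, $\sum_j\upsilon_j=1$ and $\sum_j\upsilon_jY_j\ge Y_i$. For $a=0$, the first iterate is the usual DEA estimate of cost efficiency. Each later iterate recomputes that estimate after deflating the reference firms by their current scores.

The iterates decrease to a limit $\widetilde\theta$. Let $\widetilde\Psi$ be the convex, free-disposal hull in $\mathbb R_+^{p+q}$ of the points $(\widetilde\theta_iX_i,Y_i)$.

**Theorem 3.3.** *Let Assumptions 2.1, 2.2 with $s=2$, and 2.3(i)–(ii) hold, and let $\mathcal A\ge e^{-a}$ almost surely. Then $\widetilde\Psi$ contains the DEA estimator of $\Psi$ and is contained in $\Psi$. The estimators of $\theta$, $\mathcal C$ and $\mathcal A$ computed from $\widetilde\Psi$ attain*

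$$\min\bigg\{N^{-\frac{2}{p+q+1}},\ \Big(\frac{\max(a,N^{-2/m})^{k/2}}{N}\Big)^{\frac{2}{2p+q}}\bigg\}.\tag{3.7}$$

*If $a\ge N^{-2/m}$, then (3.7) is a lower bound for each of the three measures, even when Assumption 2.3(iii) is added.*

This improves on the DEA rate when $a=o(N^{-2/(p+q+1)})$. For $a=0$ the exponent is

$$\frac{2(2p+q-2)}{(p+q-1)(2p+q)}>\frac{2}{p+q+1}.$$

### 3.5 Profit Efficiency

When output prices are also observed, chaining leads to a limit distribution. In this subsection $W$ contains input and output prices, and $Z$, $T$, $V$ and $S$ are redefined as follows.

Write $\omega=(-X,Y)$. Fix a nonzero direction $d\in\mathbb R^{p+q}_+$ and normalize all price vectors by $w'd=1$. The profit efficiency of Chambers et al. (1998), for a plan $\omega_0$ at prices $w_0$, is $\Pi-w_0'\omega_0$, where $\Pi$ is maximum profit at $w_0$. Only $\Pi$ is unknown.

Let the columns of $A$ be an orthonormal basis of $d^\perp$. Write $\omega=AZ+Td$, $S=A'W$ and $S_0=A'w_0$. The frontier is $t=-G(z)$ for a convex function $G$, and $V=-G(Z)-T$ is the directional distance. A firm is allocatively efficient if $\omega+Vd$ maximizes profit at its prices, that is, if $S$ is a subgradient of $G$ at $Z$.

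**Assumption 3.1.** *(i) $S_0=\nabla G(z_0)$, where $G$ is twice continuously differentiable near $z_0$ and $H=\nabla^2G(z_0)$ is positive definite.*

*(ii) Restricted to allocatively efficient firms, the laws of $Z$ and $(Z,V)$ have sub-probability densities near $z_0$ and $(z_0,0)$. These are continuous at those points (for $V\ge0$), with values $f_0>0$ and $f_1>0$.*

*(iii) Restricted to the other firms, if there are any, the law of $(Z,S)$ has a bounded density with bounded support.*

Retain firm $i$ if $\|S_i-S_0\|\le(\log n)^{-3}$ and some other firm $j$ satisfies $\|(Z_j,S_j)-(Z_i,S_i)\|\le n^{-1/m}\log n$. For each retained firm $j$, let

$$\widehat\Pi_j=\max\Big\{w_0'\omega_{i_1}+\sum_{v=1}^{l-1}W_{i_v}'(\omega_{i_{v+1}}-\omega_{i_v})\Big\},\tag{3.8}$$

where the maximum is over all chains $i_1,\dots,i_l=j$ of distinct retained firms. Such sums go back to Rockafellar (1966). Chains of length one give the profits used by the usual estimator. Let $\widehat\Pi_{(1)}\ge\widehat\Pi_{(2)}$ be the two largest of the $\widehat\Pi_j$.

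**Theorem 3.4.** *Under Assumptions 2.1 and 3.1, for every $v\ge0$,*

$$\Pr\Big\{n^{\frac{2}{p+q}}\big(\Pi-\widehat\Pi_{(1)}\big)\le v\Big\}\to1-\exp(-c_*v^{p+q}),\qquad c_*=\frac{|\mathbb B_m|\,(2/\mu_m)^mf_0f_1}{(p+q)\det H}.$$

*Here $|\mathbb B_m|$ is the volume of the unit ball in $\mathbb R^m$, and $\mu_m\in(0,\infty)$ is the percolation constant defined in Section A.5. For $\alpha\in(0,1)$, the interval*

$$\bigg[\widehat\Pi_{(1)},\ \ \widehat\Pi_{(1)}+\frac{\widehat\Pi_{(1)}-\widehat\Pi_{(2)}}{(1-\alpha)^{-1/(p+q)}-1}\bigg]\tag{3.9}$$

*covers $\Pi$ with probability tending to $1-\alpha$. If all firms are allocatively efficient, both conclusions also hold when every firm is retained.*

The interval has the form used for univariate endpoints by Robson and Whitlock (1964) and Cooke (1979). It requires no estimate of the curvature, the densities or $\mu_m$. Its length is of smaller order than the error of the usual estimator in Lemma 3.1.

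## 4 Illustration

Table 1 lists the exponents of convergence for $s=2$, ignoring logarithms. The last row has the dimensions of the banking study of Aly et al. (1990), which Simar and Wilson (2019) revisit. No claim is made that those banks satisfy the behavioral assumptions.

**Table 1: Exponents of convergence**

| $(p,q)$ | DEA | Iterated cost, $a=0$ | Optimal cost, Theorem 3.2 | One-input exponent | Chained profit |
|---|---|---|---|---|---|
| (2, 1) | 1/2 | 3/5 | 2/3 | 2/3 | 2/3 |
| (3, 1) | 2/5 | 10/21 | 2/3 | 2/3 | 1/2 |
| (5, 1) | 2/7 | 18/55 | 2/5 | 2/3 | 1/3 |
| (3, 5) | 2/9 | 18/77 | 2/7 | 2/7 | 1/4 |

With two or three inputs, the one-input exponent is reached. With five it cannot be reached, even if every firm is known to choose the right mix.

## 5 Conclusions

In the model studied here, prices reduce dimension through the choices they induce. They do not improve the minimax rate when those choices are unrestricted. Under Assumption 2.5 they remove $\min(s,p-1)$ dimensions from the estimation of technical and cost efficiency, because firms far from the frontier become informative about its shape.

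Several questions remain. The bounds differ by $\sqrt{\log n}$ when $p=3$. For allocative efficiency with $p=2$, Theorems 3.1 and 3.2 give only upper bounds. The estimator of Section 3.3 uses the constants defining the model, and the finite-sample behavior of the procedures has not been examined.

## A Technical Details

Throughout, $n$ is large, and "with high probability" means with probability tending to one. In Sections A.2–A.4 this is uniform over the class considered. Fix boxes $K\subset Q_1\subset Q_2\subset Q$, each in the interior of the next.

### A.1 Proof of Lemma 3.1

The DEA estimate is the cost of a convex combination of observations whose output is at least $y_0$. Suppose that this cost is at most $w'x_*+\epsilon$. Then the corresponding average of the left side of (3.1) is at most $\epsilon$, so the left side is at most $\epsilon$ at some observation. The same is true if the largest sample profit is within $\epsilon$ of maximum profit.

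By (3.1), such an observation lies in a slab of width $O(\epsilon)$ and in a ball of radius $O(\sqrt\epsilon)$. Their intersection has volume $O(\epsilon^{(p+q+1)/2})$. A union bound finishes the proof. ∎

### A.2 Proof of Theorem 3.1

The upper bounds rest on four lemmas.

**Lemma A.1.** *Let $b\le r\le1$ satisfy $Nb^{q+s}r^k=1$, and fix $c_2>0$. For a sufficiently large $C$, depending also on $c_2$, the following hold with high probability. (i) Every cube of side $CN^{-1/m}$ in $Q$ contains some $Z_i$. (ii) Every box in $Q$ with sides $c_2r$ in $u$ and $c_2b$ in $y$ contains a firm with $V_i\le Cb^s$.*

*Proof.* Each such cube or box contains a cell of a fixed grid with half its side lengths. The grid has $O(N)$ cells in $Q$. By Assumption 2.3(i)–(ii), a given cell lacks the required firm with probability at most $\exp(-cCn/N)=n^{-cC}$. ∎

In the next two lemmas, $N^{-1/m}\le b\le r\le1$ and $b^s\le\rho_0$. The points $(u_0,y)$ and $(u_1,y)$ lie in $Q_1$, and $|u_1-u_0|\le Cr$. Put

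$$\mathcal E=r\ \ (k=1),\qquad \mathcal E=\log n\ \ (k=2),\qquad \mathcal E=b^{2-k}\ \ (k\ge3).$$

Take $c_0$ small enough that $F$ in (3.4) is supported in $Q_2$.

**Lemma A.2.** *The function $F$ satisfies*

$$\Big|\int F'D-\Delta\Big|\le Cb^s,\qquad \int|F|\le Cr,\qquad h^m\sum_{\text{cubes}}\ \sup_{\text{cube}}|F|^2\le Cb^{-q}\mathcal E .$$

*Proof.* Let

$$\Gamma(\tau)=\int g(u_\tau+b_\tau\zeta_1,\ y+b\zeta_2)\,\chi(\zeta_1,\zeta_2)\,d\zeta_1d\zeta_2 .$$

Since $b_0=b_1=b$, Taylor's theorem and the vanishing moments give $\Gamma(1)-\Gamma(0)=\Delta+O(b^s)$. Differentiating in $\tau$ and changing variables gives $\Gamma(1)-\Gamma(0)=\int F'D$. This proves the first bound.

The function $F$ vanishes unless $|u-u_0|\le Cr$ and $|\tilde y-y|\le b$. Moreover,

$$|F(u,\tilde y)|\le Cb^{-q}\sum_{i=0,1}(b+|u-u_i|)^{1-k}.\tag{A.1}$$

For $k=1$, this holds because the integrand in (3.4) is nonzero on a set of $\tau$ of length at most $2b/|u_1-u_0|$. For $k\ge2$ and $\tau\le1/2$, the integrand is at most $C|u_1-u_0|b_\tau^{-k}$, and it vanishes unless $b_\tau\ge c(b+|u-u_0|)$. Using $b_\tau$ as the variable of integration gives the term $i=0$ in (A.1). The range $\tau\ge1/2$ is symmetric.

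Since $h=C_0b$, the support bounds and (A.1) remain true, with larger constants, when $|F|$ is replaced by its supremum over each cube. Integrating the bound and its square gives the other two claims. ∎

**Lemma A.3.** *Condition on $\widetilde D$ and on the assignment of eligible firms to cubes. Suppose that $|\widetilde D-D|\le\epsilon_1$. Suppose also that the firms in $I$ are conditionally independent, that each has a $Z$-density $h^{-m}(1+O(b))$ on its cube, and that each satisfies $|\xi|\le\sigma$ and $|E(\xi\mid Z)|\le\eta$. Then with high probability, uniformly in $(u_0,u_1,y)$,*

$$|\widehat\Delta-\Delta|\le C\Big\{b^s+r(\eta+b\epsilon_1)+(\epsilon_1+\sigma)\Big(\frac{\mathcal E}{Nb^q}\Big)^{1/2}\Big\}.\tag{A.2}$$

*Proof.* Since $-S=D(Z)-\xi$, the conditional mean of (3.5) is

$$\int F'\widetilde D+\int F(z)'\big\{D(z)-\widetilde D(z)-E(\xi\mid Z=z)\big\}(1+O(b))\,dz .$$

By Lemma A.2, this differs from $\Delta$ by at most $C\{b^s+r(\eta+b\epsilon_1)\}$.

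The squared ranges of the independent summands in (3.5) add up to at most

$$C(\epsilon_1+\sigma)^2\,\frac{h^{2m}}{J}\sum_{\text{cubes}}\sup_{\text{cube}}|F|^2\le C(\epsilon_1+\sigma)^2\frac{\mathcal E}{nb^q}.$$

Apply Hoeffding's inequality and a union bound over the polynomially many rounded arguments. Rounding changes $\Delta$ by $O(n^{-s})=O(b^s)$. ∎

**Lemma A.4.** *Let (3.3) hold and let $\epsilon\ge b^s$. Suppose that with high probability, for each $z\in K$, there is a polynomial $P_0$ of degree less than $s$ such that $P_0(z)=g(z)$ and $|T_i^*-P_0(Z_i)-V_i|\le\epsilon$ for all firms in the box of Step 3. Then $\sup_K|\widehat g-g|\le C\epsilon$ with high probability.*

*Proof.* Choose $c_1$ so that the boxes lie in $Q_1$. Choose $J_0$ so that the oscillation of any polynomial of degree less than $s$ on a sub-box is at most half its supremum norm on the box. This is possible by rescaling to a cube and using the equivalence of norms on polynomials.

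By Lemma A.1, each sub-box contains a firm with $V_i\le Cb^s$. Hence $P_0-\epsilon$ is feasible and has criterion at most $C\epsilon$. The chosen polynomial $P$ has a criterion no larger.

In each sub-box, $P-P_0\le C\epsilon$ at the firm just mentioned, and $P-P_0\ge-C\epsilon$ at the firm with the smallest residual. By continuity, $|P-P_0|\le C\epsilon$ somewhere in each sub-box. Therefore $\sup|P-P_0|\le C\epsilon+\frac12\sup|P-P_0|$. ∎

**Upper bounds.** By (2.1), each of the three errors is at most $2\sup_K|\widehat g-g|$. Since $\max(\rho_3,\rho_4)\le\rho\le\rho_0$, the lengths in (3.3) satisfy $N^{-1/m}\le b\le r\le1$.

If $\rho=\rho_0$, then $r=b$, and Lemma A.4 applies with the Taylor polynomial of $g$ and $\epsilon=Cb^s$.

Now let $\rho<\rho_0$, so that $b^s\ge\rho_1,\dots,\rho_4$. The inequalities for $\rho_1$ and $\rho_2$ give

$$\eta r\le b^s,\qquad \sigma\le b^{s-1}(Nb^m)^{1/2}\ \ (k\ge2),\qquad \sigma r\le b^{s/2}\ \ (k=1).\tag{A.3}$$

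Taking $C_0$ large makes $J/\log n$ as large as needed. Chernoff's bound then shows that, with high probability, each half of the sample has at least $J$ firms in every cube.

In a given cube, let $D_0$ be the Taylor polynomial of $D$, so that $|D-D_0|\le Cb^{s-1}$. Use a fixed polynomial basis, rescaled to the cube. By Assumption 2.3(i) and Hoeffding's inequality, the empirical Gram matrix has eigenvalues bounded away from zero, except with probability $Ce^{-cJ}$. The product of a basis function with $-S_i-D_0(Z_i)$ has mean $O(b^{s-1}+\eta)$ and size $O(b^{s-1}+\sigma)$. A second use of Hoeffding's inequality shows that, with high probability, in all cubes,

$$|\widetilde D-D|\le\epsilon_1:=C\big\{b^{s-1}+\eta+\sigma(Nb^m)^{-1/2}\big\}\le C(b^{s-1}+\sigma).$$

Given the assignment of firms to cubes, the firms in $I$ are independent. Assumption 2.3(iii) gives them the densities required in Lemma A.3. It remains to evaluate (A.2).

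For $k\ge2$, (A.3) gives $\epsilon_1\le C(b^{s-1}+\eta)$, so the middle term is $O(b^s)$. The last term is at most

$$C\gamma_n(b^{s-1}+\sigma)\,b\,(Nb^m)^{-1/2}\le C\gamma_nb^s .$$

For $k=1$, (3.3) gives $(Nb^m)^{-1}=rb^{s-1}$ and $\mathcal E/(Nb^q)=r^2b^s$. By (A.3), $rb\sigma(Nb^m)^{-1/2}\le b^{s+1/2}$, so the middle term is $O(b^s)$. The last term is at most $C(b^{s-1}+\sigma)rb^{s/2}\le Cb^s$.

In both cases, $T_i^*=g(u,Y_i)+V_i+O(\gamma_nb^s)$. Lemma A.4, with the Taylor polynomial of $g(u,\cdot)$ at $y$, shows that $\gamma_n\rho$ is attainable for all three measures.

For part (ii), it remains to consider $k\ge2$ and $\rho_{\mathcal A}<\rho_4$. The second expression in the definition of $\rho_1$ is a weighted geometric mean of $\eta$ and $\rho_4$. Hence $\rho_1<\rho_4$ forces $\rho_1=\eta$. Take $b^s=\rho_{\mathcal A}$ and $r=1$. Then $Nb^m\ge1$ and (A.3) still holds. The argument above gives $|\widehat\Delta-\Delta|\le C\gamma_nb^s$ for all $u_0,u_1\in K_u$ and $y\in K_y$. By (2.1), $\mathcal A$ depends on $g$ only through $\Delta$, so substituting $\widehat\Delta$ attains $\gamma_n\rho_{\mathcal A}$.

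**Lower bounds.** For a smooth bounded function $\phi(u,y)$ that vanishes when $y\notin K_y$, let

$$\Psi_\phi=\Big\{(x,y)\in\mathbb R^p_{++}\times\mathbb R^q_+:\ \|y\|^2-\frac1p\sum_{j\le p}\log x_j+\phi(u,y)\le0\Big\}.$$

In the scaled increments $(dx_j/x_j,\,dy)$, the Hessian of the defining function is $\operatorname{diag}(I_p/p,\,2I_q)+O(\|\phi\|_{C^2})$. If $\|\phi\|_{C^2}$ is small, that function is therefore convex. It is also decreasing in $x$ and nondecreasing in $y$, because $K_y\subset\mathbb R^q_{++}$ is compact. It tends to infinity at points where some $x_j=0$. Thus Assumption 2.1 holds, and

$$g=\|y\|^2-\frac1p\sum_{j\le k}u_j+\phi .$$

Let $Z$ be uniform on $Q$, and let $V$ be standard exponential and independent of $Z$. The shares $S$, specified below, are independent of $V$ given $Z$. They are generated by the prices $W_j=S_je^{-U_j}$ for $j\le k$ and $W_p=1-\sum_jS_j$. An observation is then equivalent to $(Z,T,S)$.

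*The hypotheses.* Take $0<b_*\le r_*\le1$ with $b_*^s\le\rho_0$, and put $b=\epsilon b_*$ and $r=\epsilon r_*$ for a small constant $\epsilon$. Let $u_0$ be the center of $K_u$. Choose $M\asymp b^{-q}$ disjoint cubes of radius $b$ in $K_y$, with centers $y_j$. Then $\log M\ge c\log n$, with $c$ independent of $\epsilon$.

In any dimension, let $\psi$ be a smooth function with values in $[0,1]$, equal to one on $\{|\cdot|\le1/2\}$ and zero outside $\{|\cdot|<1\}$. Put

$$\phi=c_3b^s\sum_{j\le M}\beta_j\,\psi\Big(\frac{u-u_0}{r}\Big)\psi\Big(\frac{y-y_j}{b}\Big),\tag{A.4}$$

where the $\beta_j$ are independent fair bits. For small $c_3$, Assumptions 2.1–2.3 hold, and $|\nabla_u\phi|\le Cc_3b_*^s/r_*$.

Bit $j$ changes $\log\theta$ at $(u_0,y_j)$ by $c_3b^s$. Now take $w_0=(e^{-u_0},1)$. When $\beta_j=0$, the function $g(\cdot,y_j)+\ell_{w_0}$ is minimized at $u_0$ and exceeds its minimum by at least $c\min(|u-u_0|^2,1)$. Setting $\beta_j=1$ therefore raises the minimum by at least $\min(c_3b^s,cr^2)\ge cb^s$, and the minimizer stays in $K_u$.

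So bit $j$ changes $\log\mathcal C$ at $(y_j,w_0)$ by at least $cb^s$. It changes $\log\mathcal A$ by the same amount for a firm whose mix is a corner of $K_u$. These targets do not depend on the other bits, and their input levels can be fixed high enough to be always feasible. For any of the three measures, an estimator with error below a small multiple of $b^s$ thus recovers every bit.

*The chance of recovering every bit.* Let $\varpi$ be the probability that $Z$ falls in the box supporting one bump, and let $n_j$ be the number of firms in box $j$. Let $\kappa\le\infty$ bound the Kullback–Leibler divergence of $\beta_j=1$ from $\beta_j=0$ for one firm in that box, given $Z$.

Given all the $Z_i$, the boxes are independent experiments. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), any guess of $\beta_j$ errs with probability at least $\frac14e^{-\kappa n_j}$, where $\infty\cdot0=0$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Hence all bits are recovered with probability at most

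$$E\prod_j\big(1-\tfrac14e^{-\kappa n_j}\big)\le\prod_j\big(1-\tfrac14Ee^{-\kappa n_j}\big)\le\exp\big\{-\tfrac14Me^{-2n\varpi\min(\kappa,1)}\big\}.$$

For small $\epsilon$, this tends to zero provided that

$$N\varpi\min(\kappa,1)\le C\epsilon.\tag{A.5}$$

So (A.5) makes $b_*^s$ a lower bound. Under (A.4), $\varpi\le C\epsilon r_*^kb_*^q$. The variable $T$ contributes $\phi(Z)\le b_*^s$ to $\kappa$. Four choices complete the proof.

*Case 1: $b_*^s=\min(\rho_0,\rho_1)$.* Let $r_*=\min\{1,(Nb_*^{q+s})^{-1/k}\}$. The definition of $\rho_1$ gives $b_*^s\le\eta r_*$. Let every share equal $1/p$ under all hypotheses. Then $\xi=\nabla_u\phi$, so $|\xi|\le Cc_3\eta\le\eta$. Also $\kappa\le b_*^s$, and (A.5) holds.

*Case 2: $b_*^s=\min(\rho_0,\rho_2)$.* In view of Cases 3 and 4, we may assume that $b_*^s\ge\rho_3$, and that $b_*^s\ge\rho_4$ if $k=1$. Let $r_*=b_*$ for $k\ge2$, and $r_*=(Nb_*^{q+s})^{-1}$ for $k=1$. Put $\sigma_*^2=Nr_*^{k-2}b_*^{q+2s}$. Then

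$$\sigma_*\le\sigma,\qquad 1\le Nr_*^kb_*^q\le b_*^{-s}.$$

With $c_4=1/(2p^2)$, let $S=p^{-1}\mathbf 1+c_4\sigma_*\zeta$. Given $Z$, let $\zeta$ have density $2^{-k}(1+3v'\zeta)$ on $[-1,1]^k$, where $v=-\nabla_u\phi/(c_4\sigma_*)$. Since $\|v\|^2\le Cc_3^2/(Nr_*^kb_*^q)$, this is a density for small $c_3$, and its mean is $v$.

Thus $\xi=c_4\sigma_*(\zeta-v)$ has conditional mean zero, and $|\xi|\le\sigma$. The shares contribute to $\kappa$ at most their chi-square divergence, which is $3\|v\|^2$. Hence (A.5) holds.

*Case 3: $b_*^s=\rho_3$.* Let $r_*=b_*$ and $\xi=0$. Then $N\varpi\le C\epsilon$, so (A.5) holds even with $\kappa=\infty$.

*Case 4: $b_*^s=\rho_4$.* Delete the factor involving $u$ from (A.4), and let $\xi=0$. The shares do not depend on the bits, so $\kappa\le b_*^s$. Also $\varpi\le C\epsilon b_*^q$, and (A.5) holds. Here the bits change $\theta$ and $\mathcal C$, but not $\mathcal A$.

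Cases 1–4 give the lower bound in (i), and Cases 1–3 give the lower bound in (ii). ∎

### A.3 Proof of Theorem 3.2

Cases 3 and 4 above satisfy Assumption 2.5 and give the lower bounds. Their arguments are unchanged if $\xi$ is drawn independently from a fixed law on $\{|\xi|\le c_4\}$.

For the upper bounds, use the same $b$ and $r$ as in Section A.2 with $\eta=\sigma=0$. Choose $C_1$ so that $|D-D_0|\le\epsilon:=C_1b^{s-1}$ in each cube. For a vector $P$ of polynomials of degree less than $s-1$, consider the event $\{|S+P(Z)|\le\epsilon\}$. These events form a Vapnik–Chervonenkis class of fixed dimension. For large $C_0$, their frequencies among the $J$ fitting firms are therefore within $1/(8L)$ of their probabilities given the cube. This holds uniformly over $P$ and over cubes, with high probability.

The event for $P=D_0$ contains every firm with $\xi=0$, so its probability is at least $1/L$. The event for $P=\widetilde D$ consequently has probability at least $3/(4L)$. Firms with $\xi\ne0$ contribute at most $L\epsilon$ to this. Hence $|\widetilde D-D_0|\le2\epsilon$ on a fixed fraction of the volume of the cube.

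The supremum of a polynomial of fixed degree on a cube is at most a constant times its supremum on any subset of fixed relative volume (Brudnyi and Ganzburg, 1973). Thus $|\widetilde D-D|\le C_2b^{s-1}$, which defines $C_2$.

It follows that every firm with $\xi=0$ is eligible, so each cube has $J$ eligible firms with high probability. Every eligible firm has $|\xi|\le2C_2b^{s-1}$. Given $Z=z$, a firm is eligible with probability $\pi(z)+O(b^{s-1})$. Among the eligible firms of a cube, the density of $Z$ is therefore $h^{-m}(1+O(b))$, and $|E(\xi\mid Z)|\le Cb^{2s-2}\le Cb^s$.

Lemma A.3 now applies with $\epsilon_1,\sigma\le Cb^{s-1}$ and $\eta\le Cb^s$. These values satisfy (A.3) up to constants, and the rest of the proof is as in Section A.2. ∎

### A.4 Proof of Theorem 3.3

*The fixed point.* The map in (3.6) is monotone and continuous on $[0,1]^n$. Its iterates decrease to a fixed point $\widetilde\theta$, which dominates every vector lying below its own image. The vector of true efficiencies is such a vector, because the firms' frontier projections lie in the convex set $\Psi$ and $\theta\le e^a\mathcal C$. Hence $\theta(X_i,Y_i)\le\widetilde\theta_i\le1$, which gives both inclusions.

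Let $\widetilde g$ correspond to $\widetilde\Psi$, and put $\delta=\widetilde g-g$ on $Q$. Then $\delta\ge0$ and $\delta(Z_i)\le V_i$. The fixed-point property gives

$$\widetilde g(u,Y_i)+\ell_{W_i}(u)\ge\widetilde g(Z_i)+\ell_{W_i}(U_i)-a\qquad\text{for all }u\text{ and }i.\tag{A.6}$$

Since $\widetilde g\ge g$ everywhere, (2.1) shows that it suffices to bound $\sup_K\delta$.

*A first bound.* Apply Lemma A.1(ii) with $b=r=\sqrt{\rho_0}$. Each orthant around a point $z\in Q_2$ contains a firm within distance $\sqrt{\rho_0}$ of $z$ with $V_i\le C\rho_0$. The point $z$ is a convex combination of these $Z_i$. The map $z\mapsto e^{g(z)}(e^u,1)$ has a Lipschitz derivative. The same combination of the $X_i$ therefore equals $e^{g(z)}(e^u,1)+O(\rho_0)$, and so $\delta\le C\rho_0$ on $Q_2$.

Put $\tau=\max(\sqrt a,CN^{-1/m})$, with $C\ge1$ from Lemma A.1(i). If $\tau^2\ge\rho_0$, the first bound proves (3.7). Otherwise define $b$ and $r$ by

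$$\tau r=b^2,\qquad Nb^{q+2}r^k=1 .$$

Then $\tau\le b\le r$, and $r^{2p+q}=\tau^{-(q+2)}N^{-2}\le N^{-1/2}$. We must show that $\sup_K\delta\le Cb^2$.

*Semiconvexity.* For $z_0\in Q_1$, support $\widetilde\Psi$ at the corresponding frontier point $(x_0,y_0)$ by an inequality $w'(x-x_0)\ge\lambda'(y-y_0)$. Disposability gives $w\ge0$, and finiteness of $\widetilde g$ on $Q_2$ gives $w\ne0$. With the normalization $w'x_0=1$,

$$\exp\{\widetilde g(u,y)+\ell_w(u)\}\ge1+\lambda'(y-y_0),$$

with equality at $z_0$. Taking $u=u_0$ shows that $|\lambda|\le C$, since $\widetilde g$ is bounded on $Q_2$. So at every point of $Q_1$, $\widetilde g$ is touched from below, on a neighborhood of fixed size, by a function with bounded Hessian. Consequently $\delta+\Lambda\|z\|^2$ is convex on $Q_1$, for a constant $\Lambda$.

*The constraint at sample points.* Let $Z_i\in Q_1$, and let $v$ be plus or minus a coordinate vector of the input mix. The function $g(\cdot,Y_i)+\ell_{W_i}$ is nowhere more than $a$ below its value at $U_i$, and its second differences at step $\tau$ are $O(\tau^2)$. Its increase from $U_i$ to $U_i+\tau v$ is therefore at most $a+C\tau^2$. Together with (A.6), this gives

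$$\delta(Z_i+\tau v)\ge\delta(Z_i)-C\tau^2.\tag{A.7}$$

Let $\varsigma$ be the uniform density on $[-4\tau,4\tau]^m$. Let $z$ be a point of differentiability of $\delta$ at distance more than $4\tau$ from the complement of $Q_1$. The function

$$R(\tilde z)=\delta(\tilde z)-\delta(z)-\nabla\delta(z)'(\tilde z-z)+\Lambda\|\tilde z-z\|^2$$

is convex and nonnegative. For $|\tilde z-z|\le2\tau$, Jensen's inequality on the cube of radius $2\tau$ about $\tilde z$ gives

$$0\le R(\tilde z)\le2^m\{(\delta*\varsigma)(z)-\delta(z)\}+C\tau^2 .$$

Some $Z_i$ lies within $\tau$ of $z$. Apply this bound at $Z_i$ and $Z_i+\tau v$, and use (A.7) for every $v$. The result is

$$\tau|\nabla_u\delta(z)|\le2^m\{(\delta*\varsigma)(z)-\delta(z)\}+C\tau^2.\tag{A.8}$$

*A large error must persist over a large box.* Write $B(z,c)=z+[-cr,cr]^k\times[-cb,cb]^q$. Suppose that $\delta>C_3b^2$ at some point of $K$, where $C_3\ge1$. Whenever $B(z,8)$ contains a point at which $\delta$ exceeds twice its value at the current point $z$, move there. Since $\delta\le1$, there are $O(\log n)$ moves, and their total length is $O(r\log n)=o(1)$. The process ends at a point $z^*$ such that

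$$M:=\delta(z^*)>C_3b^2,\qquad 0\le\delta\le2M\ \text{ on }B(z^*,8)\subset Q_1 .$$

By semiconvexity, $\delta$ is $CM/b$-Lipschitz on $B(z^*,2)$. Let $\varphi$ be a fixed smooth probability density, rescaled to have support of radius $\epsilon b$ with $\epsilon\le1$. Put $\bar\delta=\delta*\varphi$. On $B(z^*,1)$,

$$|\bar\delta-\delta|\le C\epsilon M,\qquad |\nabla_y\bar\delta|\le CM/b .$$

By the symmetry of $\varsigma$, $\int|\varsigma*\varphi-\varphi|\le C\tau^2/(\epsilon b)^2$. Convolving (A.8) with $\varphi$ therefore gives, on $B(z^*,1)$,

$$|\nabla_u\bar\delta|\le\frac{C\tau M}{\epsilon^2b^2}=\frac{CM}{\epsilon^2r}.$$

Choose $\epsilon$ small and then $c_2$ small, both independently of $C_3$. The last three bounds give $\delta\ge M/2$ on $B(z^*,c_2)$.

By Lemma A.1(ii), this box contains a firm with $\delta(Z_i)\le V_i\le Cb^2$. For large $C_3$ this is a contradiction, which proves that (3.7) is attained.

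*Optimality.* Let $a\ge N^{-2/m}$, and use Case 1 of Section A.2 with $s=2$ and $\eta=\sqrt a$. Since $\eta\ge\rho_4$, the resulting lower bound $\min(\rho_0,\rho_1)$ equals (3.7). It applies to all three measures.

It remains to check that $\mathcal A\ge e^{-a}$ in that construction. The function $g(\cdot,Y)+\ell_W$ has gradient $\xi$ at $U$, with $|\xi|\le Cc_3\sqrt a$. For small $c_3$, its Hessian is bounded below by a positive constant on $\{|u-U|\le1\}$. It therefore has a local minimum at most $C|\xi|^2\le a$ below its value at $U$. A local minimum of cost over a convex input set is global, so $\mathcal A\ge e^{-a}$. ∎

### A.5 Proof of Theorem 3.4

The proof uses the shape theorem of Howard and Newman (1997; 2001, Theorem 1.4). Let $\mathcal Q$ be a unit-rate Poisson process on $\mathbb R^m$, $m\ge2$. For $\zeta\in\mathcal Q$, let $\mathcal T(\zeta)$ be the least sum of squared Euclidean step lengths over paths in $\mathcal Q$ from the point nearest the origin to $\zeta$. There is a constant $\mu_m\in(0,\infty)$ such that, almost surely,

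$$\mathcal T(\zeta)/\|\zeta\|\to\mu_m\qquad\text{as }\|\zeta\|\to\infty.\tag{A.9}$$

The limit is the same for paths starting at the origin. To see this, add or replace the first step, using $\|x+y\|^2\le(1+\epsilon)\|x\|^2+(1+1/\epsilon)\|y\|^2$. By scaling, the limit for a process of rate $\lambda$ is $\mu_m\lambda^{-1/m}$. Hwang et al. (2016) extend the theorem to nonuniform samples. A local version is needed here and is derived below.

*The retained firms.* In this proof, call a firm efficient if it is allocatively efficient. Put $h_n=n^{-1/m}\log n$ and $\varrho_n=(\log n)^{-3}$. By Assumption 3.1(i) and convexity, an efficient firm with $\|S-S_0\|\le2\varrho_n$ has $\|Z-z_0\|\le C\varrho_n$. Parts (ii) and (iii) then give $\Pr(\|S-S_0\|\le2\varrho_n)\le C\varrho_n^m$.

Given any firm $j$, another firm is inefficient and within $h_n$ of $j$ with probability at most $Ch_n^{2m}$. The expected number of retained inefficient firms is therefore at most

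$$Cn^2h_n^{2m}\varrho_n^m=C(\log n)^{-m}\to0 .$$

The expected number of efficient firms that have $\|S-S_0\|\le\varrho_n$ but no neighbor is at most $n\exp\{-c(\log n)^m\}\to0$. So with high probability, the retained firms are exactly the efficient firms with $\|S-S_0\|\le\varrho_n$.

*The error as a passage time.* Put $Z_0=z_0$. For $i=0$ or an efficient firm $i$, let

$$B_{ij}=G(Z_j)-G(Z_i)-S_i'(Z_j-Z_i)\ge0 .$$

Substitute $\omega_i=AZ_i-\{G(Z_i)+V_i\}d$ into (3.8). The intermediate inefficiencies cancel, leaving

$$\Pi-\widehat\Pi_j=V_j+\Gamma_j,\qquad \Gamma_j=\min\big(B_{0i_1}+B_{i_1i_2}+\dots+B_{i_{l-1}j}\big),\tag{A.10}$$

where the minimum is over the same chains.

Put

$$\epsilon_n=n^{-\frac2{m+1}},\qquad \nu_n=\Big(\frac{nf_0}{\sqrt{\det H}}\Big)^{1/m},\qquad \zeta_j=\nu_nH^{1/2}(Z_j-z_0),\qquad R_n=\nu_n^2\epsilon_n .$$

Because $m\ge2$, both $R_n$ and $\nu_n/R_n$ grow like positive powers of $n$.

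Fix a small $\epsilon>0$. On a sufficiently small fixed ball $\mathcal O$ about $z_0$, the ratio $2\nu_n^2B_{ij}/\|\zeta_i-\zeta_j\|^2$ lies between $1-\epsilon$ and $1+\epsilon$. On the image of $\mathcal O$, the efficient points $\zeta_j$ can be coupled with Poisson processes $\mathcal Q^-$ and $\mathcal Q^+$ of rates $1-\epsilon$ and $1+\epsilon$, so that with high probability they contain the first and are contained in the second. To construct the coupling, replace $n$ by Poisson sample sizes with means $(1\mp\epsilon/2)n$, and then thin or add points.

Consider first a lower bound for $\Gamma_j$. By (A.9) for $\mathcal Q^+$, every chain that stays in $\mathcal O$ and ends at $j$ costs at least

$$\frac{(1-C\epsilon)\mu_m\|\zeta_j\|-O_p(1)}{2\nu_n^2},$$

uniformly in $j$. If a chain leaves $\mathcal O$, consider its last point before it first does so. If that point is more than half the radius from $z_0$, the cost so far is at least $c/\nu_n$. Otherwise the next step costs at least a positive constant, by convexity of $G$. Both amounts are of larger order than $\epsilon_n$, and later steps have nonnegative cost.

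For an upper bound, fix $C_4$ and let $\|\zeta_j\|\le C_4R_n$. With high probability, every such point is within $\log n$ of a point of $\mathcal Q^-$. Follow an optimal path in $\mathcal Q^-$ to that point, and then step to $\zeta_j$. By (A.9), the path stays within $2C_4R_n$ of the origin. Since $R_n/\nu_n=o(\varrho_n)$, it consists of retained firms. Hence, uniformly over these $j$,

$$\Gamma_j\le\frac{(1+C\epsilon)\mu_m\|\zeta_j\|+O_p(\log^2n)}{2\nu_n^2}.$$

Let $E_j=\Pi-\widehat\Pi_j$ for retained firms, and $E_j^0=V_j+\mu_m\|\zeta_j\|/(2\nu_n^2)$ for efficient firms. Set each equal to $\infty$ otherwise. Since $\epsilon$ was arbitrary, the two bounds show that for every fixed $v$,

$$\max_j\big|\min(E_j,v\epsilon_n)-\min(E_j^0,v\epsilon_n)\big|=o_p(\epsilon_n).\tag{A.11}$$

The same argument applies when all firms are efficient and all are retained.

*The limit.* The $E_j^0$ are independent and identically distributed. By Assumption 3.1(ii),

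$$n\Pr(E_j^0\le v\epsilon_n)=(1+o(1))\,nf_1\int\Big(v\epsilon_n-\frac{\mu_m}{2\nu_n}\|H^{1/2}z\|\Big)_+dz\ \to\ c_*v^{m+1}.$$

The points $E_j^0/\epsilon_n$ therefore converge to a Poisson process whose mean on $[0,v]$ is $c_*v^{p+q}$. By (A.11), the two smallest values $E_{(1)}/\epsilon_n\le E_{(2)}/\epsilon_n$ converge jointly to its first two points. This gives the Weibull limit.

It also shows that $(E_{(1)}/E_{(2)})^{p+q}$ is asymptotically uniform on $[0,1]$. By (A.10), $E_{(1)}>0$ with high probability, and $E_{(2)}-E_{(1)}=\widehat\Pi_{(1)}-\widehat\Pi_{(2)}$. The interval (3.9) then covers $\Pi$ exactly when $(E_{(1)}/E_{(2)})^{p+q}\le1-\alpha$. ∎
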